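# Exact Differentiation of Submodular Models with Nearly Linearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does it cost to differentiate a submodular minimization layer exactly, once the forward pass is done? Djolonga and Krause computed directional derivatives of the min-norm point for inseparable mixtures, using one submodular minimization for each of the $n$ elements. We show that no further minimization is needed. Given the convex combination of greedy vectors that certifies the output, as returned by Wolfe's algorithm, $O(n\log^3 n)$ function evaluations and $n$ gradient evaluations suffice. This holds for every smooth family on an open parameter set, at every point and in every direction. The same budget yields an element of the Clarke Jacobian and decides differentiability. The algorithm is deterministic and runs in polynomial time, and its evaluation bound depends neither on the number of parameters nor on the numerical data. The bound is optimal up to logarithmic factors, while any method that first recovers the lattice of tight sets needs $\Omega(n^2/\log n)$ evaluations.

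## 1 Introduction

A submodular function $F_\theta$ on $n$ elements can serve as a layer of a neural network. The layer receives the parameters $\theta$ and returns the *min-norm point*

$$y(\theta)=\arg\min_{x\in\mathcal B(F_\theta)}\tfrac12\|x\|^2, \tag{1}$$

where $\mathcal B(F_\theta)$ is the base polytope. Thresholding this point minimizes $F_\theta$. Djolonga and Krause [1] proposed such layers and gave two ways to differentiate them.

The first way is cheap. It differentiates a single greedy vector, which takes $n$ gradient evaluations, and averages the result over the sets on which $y(\theta)$ is constant. It can be wrong even for the simplest model. If $F_\theta(A)=\sum_{i\in A}\theta_i$, then $y(\theta)=\theta$, yet at $\theta=0$ the method returns the matrix with all entries $1/n$.

The second way [1, Thm. 5] gives exact directional derivatives. It applies to mixtures $F_\theta=\sum_j\theta_jG_j$, provided that $F_\theta$ is inseparable and the direction $v$ makes $F_v$ submodular. It recovers the lattice of tight constraints with $n$ submodular minimizations, and then solves another min-norm problem on that lattice. The paper closes by asking for algorithms that produce the derivatives together with the min-norm point.

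In this paper we obtain exact derivatives with nearly as few evaluations as the cheap method uses. The derivative is an isotonic regression over the order that describes the tight lattice. This order can encode $\Omega(n^2)$ bits, but we solve the regression after uncovering only $O(n\log^2 n)$ of its relations.

**Related work.** Directional derivatives of projections are classically described by auxiliary quadratic programs [2, 3]. The formula in [1] and our extension of it are of this kind; our main concern is the cost of solving the program. Two other exact routes are available. Bixby, Cunningham and Topkis [4] find the tight lattice of a greedy vector with $O(n^2)$ evaluations, which gives $O(rn^2)$ for a convex combination of $r$ such vectors. One can also solve a slightly perturbed instance of (1). This costs a second forward pass, and despite progress on submodular minimization [5, 6] we know of no general algorithm for it with nearly linearly many evaluations.

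Nonsmooth implicit differentiation [7] produces conservative Jacobians, which need not lie in the Clarke Jacobian. Extracting a generalized Jacobian from directional derivatives is an established idea [8, 9, 10], and we use it here.

The closest algorithmic work is that of Blikstad et al. [11], who solve bipartite matching with nearly linearly many independent-set queries. From them we take the idea of running a cutting plane method, rounding its center to a set, and locating a violated constraint by binary search. Their bounds for weighted problems grow with the bit length of the weights. Jiang [5] avoids such a dependence by reducing the dimension during the cutting plane method, with nearly quadratically many oracle calls in polynomial time or nearly linearly many in exponential time. We also reduce the dimension, but do so by fixing nearly tight constraints in the manner of Tardos [12]. Our centers come from the method of inscribed ellipsoids [13, 14]. The recursion is a balanced form of the decomposition algorithm [15, 16], and it uses the link between min-norm points and cardinality constraints found in [17].

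**Contributions.** In §3 we solve isotonic regression over a hidden order on $m$ elements with $O(m\log^2m)$ separation calls, whatever the data. In §4 we extend the derivative formula of [1] to arbitrary perturbations of arbitrary submodular functions. We then prove our main result, Theorem 3: after a certifying forward pass, exact directional derivatives and a limiting Jacobian cost $O(n\log^3n)$ evaluations. In §5 we give lower bounds and show that dropping either the certificate or the openness of the parameter set brings back the difficulty of submodular minimization. Our nearly linear bounds count evaluations; the remaining arithmetic is polynomial. All proofs are in Appendix A.

## 2 Background on Min-Norm Points and Lattices

Let $V=\{1,\dots,n\}$ with $n\ge2$. A function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. Unless stated otherwise, $F(\emptyset)=0$. We write $x(A)=\sum_{i\in A}x_i$. The *sublevel sets* of a vector $x$ are the sets $\{i\mid x_i\le c\}$ for $c\in\mathbb R$.

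A *lattice* on a finite set $U$ is a family $\mathcal L$ of subsets that contains $\emptyset$ and $U$ and is closed under union and intersection. For a set function $K$, put

$$\mathcal B(K\mid\mathcal L)=\{x\in\mathbb R^U\mid x(S)\le K(S)\text{ for all }S\in\mathcal L,\ x(U)=K(U)\}.$$

The base polytope is $\mathcal B(F)=\mathcal B(F\mid2^V)$, and $y(F)$ is its point of least norm. A set $A$ is *tight* for $x\in\mathcal B(F)$ if $x(A)=F(A)$. The tight sets form a lattice [15].

**Lemma 1** ([15]). *A point $x\in\mathcal B(F)$ equals $y(F)$ if and only if all its sublevel sets are tight.*

Every permutation $\sigma$ defines a *greedy vector* $f(\sigma)\in\mathcal B(F)$ [18] by

$$[f(\sigma)]_{\sigma(i)}=F(\{\sigma(1),\dots,\sigma(i)\})-F(\{\sigma(1),\dots,\sigma(i-1)\}).$$

All prefixes of $\sigma$ are tight for it.

**Definition 1.** *A certificate for $y(F)$ is a list of permutations $\sigma_1,\dots,\sigma_r$, their greedy vectors, and weights $\lambda_s>0$ of sum one, such that $y(F)=\sum_s\lambda_sf(\sigma_s)$.*

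Wolfe's algorithm [19], run with the greedy algorithm as its linear oracle, stores its iterate in exactly this form.

A pair $(i,k)$ of distinct elements is an *arc* of a lattice $\mathcal L$ if every member that contains $i$ also contains $k$. It *leaves* $S$ if $i\in S$ and $k\notin S$. A set belongs to $\mathcal L$ exactly when no arc leaves it, for it is then the union of the smallest members containing its elements. The *order cone*

$$\mathcal K(\mathcal L)=\{x\mid x_k\le x_i\text{ for every arc }(i,k)\}$$

therefore consists of the vectors whose sublevel sets all lie in $\mathcal L$. Euclidean projection onto this cone is *isotonic regression*. Its optimality conditions are standard.

**Lemma 2.** *A vector $x$ is the projection of $g$ onto $\mathcal K(\mathcal L)$ if and only if*

1. *every sublevel set $S$ of $x$ lies in $\mathcal L$ and satisfies $x(S)=g(S)$, and*
2. *$x(S)\le g(S)$ for all $S\in\mathcal L$.*

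For members $X\subseteq Y$ of $\mathcal L$, we write $\mathcal L[X,Y]=\{S\subseteq Y\setminus X\mid X\cup S\in\mathcal L\}$. This is a lattice on $Y\setminus X$.

## 3 Isotonic Regression over a Hidden Order

We begin with a problem in which no submodular function appears. We know a vector $g\in\mathbb R^U$, where $|U|=m\ge2$, and we can reach a lattice $\mathcal L$ on $U$ only as follows.

**Definition 2.** *A separation call on $S\subseteq U$ either confirms that $S\in\mathcal L$ or returns an arc of $\mathcal L$ that leaves $S$.*

A call on $X\cup S$ also serves as a call on $S$ for $\mathcal L[X,Y]$. Indeed, no arc leaves $X$ or $Y$, so a returned arc has both ends in $Y\setminus X$.

**Theorem 1.** *A deterministic algorithm projects any $g\in\mathbb R^U$ onto $\mathcal K(\mathcal L)$ with $O(m\log^2m)$ separation calls. For rational $g$ it runs in polynomial time.*

**Splitting at the median.** The projection has arbitrary real entries, so searching for it directly would make the cost depend on the precision of $g$. We instead solve a linear program that has a solution with small denominators. Let $q=\lfloor m/2\rfloor$ and consider

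$$\text{minimize } g^Th\quad\text{subject to}\quad h\in[0,1]^U,\quad h(U)=q,\quad h_i\le h_k\text{ for every arc }(i,k). \tag{2}$$

Call $h$ *simple* if $h(U)=q$ and $h$ is either the indicator of one set or a proper convex combination of the indicators of two nested sets. We call these the *sets of $h$*. A simple point is feasible in (2) exactly when its sets lie in $\mathcal L$. If its sets are $S\subsetneq T$, its only fractional value is $(q-|S|)/(|T|-|S|)$. Hence, for every simple $h$,

$$\text{each of } h_i,\ \ 1-h_i,\ \ h_k-h_i\ \text{ is zero or has absolute value at least }1/m. \tag{3}$$

**Lemma 3.** *Given $z\in[0,1]^U$ with $z(U)=q$, we can find without separation calls a simple $h$ with $g^Th\le g^Tz$ whose sets have the form $\{i\mid z_i>t\}$. In particular, (2) has a simple optimal solution.*

**Lemma 4.** *Let $S\subseteq T$ be the sets of a simple optimal solution of (2), with $S=T$ if there is only one. The projection $x$ of $g$ onto $\mathcal K(\mathcal L)$ is given as follows.*

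- *On $S$, it is the projection of $g_S$ onto $\mathcal K(\mathcal L[\emptyset,S])$.*
- *On $T\setminus S$, it is the average of $g$ over $T\setminus S$.*
- *On $U\setminus T$, it is the projection of $g_{U\setminus T}$ onto $\mathcal K(\mathcal L[T,U])$.*

Both subproblems have at most $\lceil m/2\rceil$ elements.

**Solving the linear program.** We keep a list of *slacks*, which are affine functions of the forms in (3). Some of them are *marked*. We also keep an upper bound $u$ on the optimum. These data define the polytope

$$Q=\{h\mid h(U)=q,\ \ g^Th\le u,\ \ s(h)\ge0\text{ for listed }s,\ \ s(h)=0\text{ for marked }s\}.$$

Initially the list holds all $h_i$ and $1-h_i$, nothing is marked, and $u=q\,g(U)/m$.

For a nonempty compact convex set $C$, let $\omega(C)$ be the largest product of the semi-axes of an ellipsoid that lies in $C$ and has the same dimension as $C$. For a point, set $\omega=1$. Each round has four steps.

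1. While some unmarked listed slack $s$ has $\max_Qs<1/m$, mark it and update $Q$.
2. Find an ellipsoid $E\subseteq Q$ of dimension $\dim Q$ with $\omega(E)\ge0.99\,\omega(Q)$. Round its center $z$ to a simple point $\hat h$ by Lemma 3.
3. Make a separation call on each set of $\hat h$. If an arc $(i,k)$ is returned, add the slack $h_k-h_i$ to the list and start the next round.
4. Otherwise, return $\hat h$ if the objective is constant on $Q$. If it is not, set $u=g^T\hat h$ and start the next round.

**Lemma 5.** *This procedure returns a simple optimal solution of (2) after $O(m\log m)$ rounds. For rational $g$ it runs in polynomial time.*

The reason is that after step 1 the polytope contains a ball of radius $1/(8m^3)$ in its affine hull, however badly $g$ is scaled. Each cut lowers $\log\omega$ by a constant, and each lost dimension raises it by only $O(\log m)$.

## 4 Exact Min-Norm Differentiation

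Fix a submodular $F$ with min-norm point $y$, and let $\mathcal D$ be the lattice of sets tight for $y$. Let $\emptyset=A_0\subsetneq\dots\subsetneq A_l=V$ be the sublevel sets of $y$. Put $B_j=A_j\setminus A_{j-1}$ and $\mathcal D_j=\mathcal D[A_{j-1},A_j]$. We first show that the blockwise formula [1, eq. (17)] needs none of the hypotheses under which it was derived.

**Theorem 2.** *Let $F^\nu$ be submodular functions and let $t_\nu\downarrow0$. Suppose that $(F^\nu-F)/t_\nu$ converges to a set function $K$. Then $(y(F^\nu)-y)/t_\nu$ converges to a vector $d$. Its block $d_{B_j}$ is the point of least norm in $\mathcal B(K_j\mid\mathcal D_j)$, where $K_j(S)=K(A_{j-1}\cup S)-K(A_{j-1})$.*

By a *smooth family* we mean submodular functions $F_\theta$, indexed by an open set $\Theta\subseteq\mathbb R^p$, such that each map $\theta\mapsto F_\theta(A)$ is continuously differentiable. Examples are mixtures with positive weights on their non-modular components, and cut functions whose positive edge weights come from a smooth network.

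Take $F=F_\theta$ and a certificate for $y=y(\theta)$. Define

$$G=\frac{\partial f_\theta(\sigma_1)}{\partial\theta}\in\mathbb R^{n\times p},\qquad \mathcal K=\mathcal K(\mathcal D_1)\times\dots\times\mathcal K(\mathcal D_l).$$

Forming $G$ takes $n$ *gradient evaluations*, each of which returns $\nabla_\theta F_\theta(A)$ for one set $A$. We write $y'(\theta;v)$ for the one-sided derivative in direction $v$.

**Corollary 1.** *In a smooth family, $\nabla_\theta F_\theta(A)=G^T\mathbf 1_A$ for all $A\in\mathcal D$. For every $v\in\mathbb R^p$, the derivative $y'(\theta;v)$ is the projection of $Gv$ onto $\mathcal K$.*

To apply §3 we need separation calls for $\mathcal D$. The certificate supplies them at a cost that does not depend on its length, because we can tell without any evaluation which of its greedy vectors to examine.

**Lemma 6.** *Given a certificate, a separation call for $\mathcal D$ can be answered with $O(\log n)$ evaluations of $F$.*

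Backpropagation needs a matrix rather than a single directional derivative. A *limiting Jacobian* at $\theta$ is a limit of Jacobians of $y$ taken at points of differentiability that converge to $\theta$. The convex hull of the limiting Jacobians is the Clarke Jacobian. For a partition $\pi$ of $V$, let $\Lambda_\pi$ be the matrix that averages within each part. We can now state the main result.

**Theorem 3.** *Consider a smooth family, any $\theta\in\Theta$, and a certificate for $y(\theta)$. With $n$ gradient evaluations and $O(n\log^3n)$ evaluations of $F_\theta$, a deterministic algorithm can*

*(a) compute $y'(\theta;v)$ exactly, for any given $v\in\mathbb R^p$;*

*(b) find a partition $\pi$ such that $\Lambda_\pi G$ is a limiting Jacobian at $\theta$;*

*(c) decide whether $y$ is differentiable at $\theta$, in which case the matrix found in (b) is its Jacobian.*

*The constant in the bound is absolute. For rational data the running time is polynomial.*

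The matrix in (b) has the same shape as the approximate Jacobian of [1]: it is a block average of the derivative of one greedy vector. Once $\pi$ is known, multiplying by it is equally cheap. For any continuously differentiable loss $\ell$, the vector $G^T\Lambda_\pi\nabla\ell(y)$ is a limit of true gradients of $\ell(y(\cdot))$, and hence a Clarke subgradient.

We obtain (b) by applying (a) in one suitably generic direction. The coordinates of that direction can have very many bits, so it matters that the bound in Theorem 1 is independent of precision.

## 5 Analysis

### 5.1 Could fewer evaluations suffice?

Theorem 3(a) is optimal up to logarithmic factors. Moreover, it cannot be matched by any method that computes the smallest tight set containing each element, as the method of [1] does.

**Theorem 4.** *Let $F_\theta(A)=F(A)+\theta(A)$, and suppose that a certificate at $\theta=0$ is given. In the worst case, computing a directional derivative takes $\Omega(n)$ evaluations, and determining $\mathcal D$ takes $\Omega(n^2/\log n)$. Both bounds hold for randomized algorithms that succeed with probability at least $1/2$.*

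### 5.2 The role of the assumptions

Theorem 3 assumes that $\Theta$ is open. If some mixture weights are zero, it still covers every direction that keeps them at zero, since we may freeze those weights. Theorem 2 describes the remaining feasible directions, but they are as hard as the forward pass. For $F_t=tK$ with $K$ submodular and $t\ge0$, the derivative at zero is $y(K)$ itself.

Theorem 3 also assumes a certificate. Knowing only the min-norm point leaves a problem that is at least as hard as the decision version of submodular minimization.

**Theorem 5.** *Suppose that a deterministic algorithm, given $y(F)$ and a modular function $v$, computes the right derivative of $t\mapsto y(F+tv)$ at zero with at most $T(n)$ evaluations. Then $T(n+2)+2n+2$ evaluations suffice to decide whether $\min_A\varphi(A)>0$, for any submodular $\varphi$ on $n$ elements, with $\varphi(\emptyset)$ arbitrary.*

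## 6 Conclusion

A forward pass that certifies the min-norm point has already done nearly all the evaluations that exact differentiation requires. Another $O(n\log^3n)$ give a directional derivative or a limiting Jacobian, including at points where the layer is not differentiable. This answers the closing question of [1] in the evaluation model. Our results are theoretical. It remains open to close the logarithmic gap and to replace the ellipsoid computations by a step cheap enough for large models.

## A Proofs

*Proof of Lemma 2.* If $x$ takes the values $c_1<\dots<c_b$ and $S_a=\{i\mid x_i\le c_a\}$, then

$$x=c_b\mathbf 1-\sum_{a<b}(c_{a+1}-c_a)\mathbf 1_{S_a}. \tag{4}$$

So $\mathcal K(\mathcal L)$ is generated by $\pm\mathbf 1$ and the vectors $-\mathbf 1_S$ for $S\in\mathcal L$. A vector $x$ is the projection of $g$ exactly when $x$ lies in the cone, $g-x$ lies in the polar cone, and $x^T(g-x)=0$. The polar condition is condition 2 together with $x(U)=g(U)$. Given the first two requirements, (4) shows that orthogonality is equivalent to $x(S_a)=g(S_a)$ for all $a$. □

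*Proof of Lemma 3.* The identity $z=\int_0^1\mathbf 1_{\{i\mid z_i>t\}}\,dt$ writes $z$ as a convex combination of indicators of nested sets. Minimize $g^Th$ over the convex combinations $h$ of these indicators that satisfy $h(U)=q$. This is a linear program in the coefficients with two equality constraints. A basic optimal solution uses at most two sets, and so it is simple.

If $z$ is optimal in (2), no arc leaves any set $\{i\mid z_i>t\}$. The resulting $h$ is then feasible and optimal. □

*Proof of Lemma 4.* Let $h$ be the given solution, and let $\beta$ be the sum of the $q$ smallest entries of $x$. Condition 2 of Lemma 2 gives

$$g^Th\ge x^Th\ge\beta.$$

Take two consecutive sublevel sets of $x$ whose sizes enclose $q$, and mix their indicators so that the entries sum to $q$. By condition 1, this point is feasible and has objective value $\beta$. Both inequalities above are therefore equalities.

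The first equality gives $x(S)=g(S)$ and $x(T)=g(T)$. The second says that $h$ minimizes $x^Th$ over $\{h\in[0,1]^U\mid h(U)=q\}$. Hence $x_i\le x_k$ whenever $h_i>0$ and $h_k<1$, that is, whenever $i\in T$ and $k\notin S$. In particular $x$ is constant on $T\setminus S$, where it must equal the average of $g$.

Each sublevel set of $x_S$ is either $S$ or a sublevel set of $x$. Thus $x_S$ satisfies both conditions of Lemma 2 for $\mathcal L[\emptyset,S]$. For each nonempty sublevel set $R$ of $x_{U\setminus T}$, the set $T\cup R$ is a sublevel set of $x$. Subtracting $x(T)=g(T)$ from the conditions for $x$ gives both conditions for $\mathcal L[T,U]$. □

*Proof of Lemma 5.* We use two facts about ellipsoids. The first is a version of the basic estimate of the method of inscribed ellipsoids [13], and we include its short proof.

**Lemma 7.** *Let $E,E'$ be full-dimensional ellipsoids in a convex body $C$. If the center of $E$ is not in the interior of $E'$, then $\omega(E)\,\omega(E')\le\frac89\,\omega(C)^2$.*

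*Proof.* The claim is affinely invariant. By simultaneous diagonalization we may assume that $E=-c+D^{-1}\mathbb B$ and $E'=c+D\mathbb B$, where $\mathbb B$ is the unit ball and $D$ is positive diagonal. Then $\omega(E)\omega(E')=1$. Let $\delta$ be the smallest diagonal entry of $D$. The hypothesis says that $\|2D^{-1}c\|\ge1$, so $\|c\|\ge\delta/2$.

The support function $\psi$ of $C$ satisfies

$$\psi(w)+c^Tw\ge\|D^{-1}w\|,\qquad\psi(w)-c^Tw\ge\|Dw\|.$$

Adding these gives $\psi(w)\ge\|\frac12(D+D^{-1})w\|$. Multiplying them and using Cauchy–Schwarz gives $\psi(w)^2\ge\|w\|^2+(c^Tw)^2$. So $C$ contains both $\frac12(D+D^{-1})\mathbb B$ and $(I+cc^T)^{1/2}\mathbb B$, and

$$\omega(C)^2\ge\max\left\{\tfrac14(\delta+\delta^{-1})^2,\ 1+\tfrac14\delta^2\right\}.$$

The first term is at least $9/8$ if $\delta^2\le1/2$, and the second is at least $9/8$ otherwise. □

**Lemma 8.** *Let $C$ be a compact convex set of dimension at most $m$ that contains a ball of radius $\tau$ in its affine hull. If $C'\subseteq C$ is nonempty, compact and convex, then*

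$$\omega(C)\ge\left(\frac{\tau}{6m}\right)^{\dim C-\dim C'}\omega(C').$$

*Proof.* Let $E\subseteq C$ be an ellipsoid of dimension $a<\dim C$ with center $c$. Some point $w$ of the ball has distance at least $\tau$ from the affine hull of $E$. With $t=1/(a+1)$, the set $C$ contains the cylinder $(1-t)E+t[c,w]$. This cylinder contains an ellipsoid of dimension $a+1$ whose semi-axes have product at least

$$(1-t)^a\,\omega(E)\,\frac{t\tau}{2}\ge\frac{\tau}{6m}\,\omega(E).$$

Here $(1-t)^a\ge1/3$, and this factor is read as $1$ when $a=0$. Start from a largest ellipsoid in $C'$ and apply this step once for each missing dimension. □

*Correctness.* Fix a simple optimal solution $h^*$ of (2). We claim that $h^*\in Q$ at all times. This holds initially because $(q/m)\mathbf 1$ is feasible. When a slack is marked we have $0\le s(h^*)<1/m$, so $s(h^*)=0$ by (3). Step 3 adds a constraint of (2). In step 4 the point $\hat h$ is feasible, so the new $u$ is at least the optimum. This proves the claim. If $\hat h$ is returned, then $g^T\hat h\le g^Tz=g^Th^*$, so $\hat h$ is optimal.

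*A ball inside $Q$.* Consider the state after step 1. Let $\mathcal A$ be the affine space defined by $h(U)=q$ and the marked slacks. Let $P\supseteq Q$ be the polytope obtained by dropping the constraint $g^Th\le u$.

There is at least one unmarked slack, since $h_i$ and $1-h_i$ cannot both vanish, and there are at most $2m^2$. For each of them choose a point of $Q$ at which it is at least $1/m$. At the average $\bar h\in Q$ of these points, every unmarked slack is at least $1/(2m^3)$. Slacks are $2$-Lipschitz, so $P$ contains the ball of $\mathcal A$ with center $\bar h$ and radius $1/(4m^3)$.

Let $h^0$ minimize the objective over $P$, with value $u_0$. The objective is at least $u_0$ on the ball. By symmetry about $\bar h$, it is at most $2g^T\bar h-u_0\le2u-u_0$ there. Shrinking the ball by a factor of two towards $h^0$ keeps it in $P$ and makes the objective at most $u$ on it. Thus $Q$ has affine hull $\mathcal A$ and contains a ball of $\mathcal A$ of radius

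$$\rho=\frac1{8m^3}.$$

*Progress in one round.* Consider a round that does not return. Let $Q$ be the polytope after its step 1, and $Q'$ the polytope after step 1 of the next round. We claim that $\dim Q\ge1$ and $Q'\subseteq Q^-:=Q\cap H$, for some closed halfspace $H$ of $\mathcal A$ with $z$ on its boundary.

- If an arc $(i,k)$ was returned, it leaves a set of the form $\{i'\mid z_{i'}>t\}$. The new slack then satisfies $s(z)<0\le s(h^*)$. So it is not constant on $\mathcal A$, and we take $H=\{h\mid s(h)\ge s(z)\}$.
- Otherwise the objective is not constant on $\mathcal A$, and the new bound is at most $g^Tz\le u$. We take $H=\{h\mid g^Th\le g^Tz\}$.

Apply Lemma 7 in $\mathcal A$ to $E$ and a largest ellipsoid in $Q^-$. This gives

$$\omega(Q^-)\le\frac{8}{9\cdot0.99}\,\omega(Q)\le0.9\,\omega(Q).$$

Let $\alpha$ be the shortest semi-axis of $E$. Apply Lemma 8 to $Q$ and the central section of $E$ spanned by the other axes. We get $\omega(Q)\ge\frac{\rho}{6m}\,\omega(E)/\alpha$, so $\alpha\ge\rho/(7m)$. Since $Q^-$ contains half of $E$, it contains a ball of radius $\rho/(14m)$. Put $\kappa=84m^2/\rho$. Lemma 8, applied to $Q'\subseteq Q^-$, gives

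$$\omega(Q')\le\kappa^{\dim Q-\dim Q'}\,\omega(Q^-).$$

The potential $\Phi(Q)=\kappa^{\dim Q}\omega(Q)$ therefore satisfies $\Phi(Q')\le0.9\,\Phi(Q)$. After every step 1,

$$1\le(\kappa\rho)^{\dim Q}\le\Phi(Q)\le(\kappa\sqrt m)^m,$$

because $Q$ contains a ball of radius $\rho$ and lies in the unit cube. As $\kappa=672m^5$, there are $O(m\log m)$ rounds.

*Running time.* The bound $u$ is always the value of a simple point. So $Q$ has $O(m^2)$ constraints, with encoding length polynomial in that of $g$. Step 1 and the rounding solve polynomially many linear programs. For step 2 we use the following result [14]: in a full-dimensional polytope given by rational inequalities, an inscribed ellipsoid with at least $0.99$ of the maximum volume can be found in polynomial time. Volume ratios are affinely invariant, so we may apply it in rational coordinates on $\mathcal A$. If $Q$ is a point, we take $E=Q$. □

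*Proof of Theorem 1.* Solve (2) by Lemma 5, which makes at most two calls per round, and recurse according to Lemma 4. On a single element the projection is the identity. The recursion has depth at most $\lceil\log_2m\rceil$. The subproblems at any one depth have disjoint ground sets, so together they make $O(m\log m)$ calls. □

*Proof of Theorem 2.* Write $y^\nu=y(F^\nu)$. We first show that $y^\nu\to y$. The sequence is bounded, because

$$F^\nu(V)-F^\nu(V\setminus\{i\})\le y_i^\nu\le F^\nu(\{i\}).$$

Any subsequential limit $x$ lies in $\mathcal B(F)$. Each sublevel set of $x$ is a sublevel set of $y^\nu$ far enough along the subsequence, so it is tight for $x$ in the limit. By Lemma 1, $x=y$.

For large $\nu$ it follows that every $A_j$ is a sublevel set of $y^\nu$, and that every set tight for $y^\nu$ in $\mathcal B(F^\nu)$ lies in $\mathcal D$. Put $d^\nu=(y^\nu-y)/t_\nu$ and $K^\nu=(F^\nu-F)/t_\nu$. For $A\in\mathcal D$ we have $d^\nu(A)\le K^\nu(A)$, with equality if $A$ is a sublevel set of $y^\nu$.

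Since $y$ is constant on $B_j$, the set $A_{j-1}\cup S$ is a sublevel set of $y^\nu$ whenever $S$ is a sublevel set of $d^\nu_{B_j}$. Subtracting the equality for $A_{j-1}$, we obtain two properties:

- every sublevel set $S$ of $d^\nu_{B_j}$ lies in $\mathcal D_j$ and satisfies $d^\nu(S)=K^\nu_j(S)$;
- $d^\nu(S)\le K_j^\nu(S)$ for all $S\in\mathcal D_j$.

The first property, applied to consecutive sublevel sets, shows that $\|d^\nu\|_\infty\le2\max_A|K^\nu(A)|$. So the sequence $d^\nu$ is bounded. Let $d$ be a subsequential limit. The sublevel sets of $d_{B_j}$ are eventually sublevel sets of $d^\nu_{B_j}$ along the subsequence, so both properties hold for $d$ and $K_j$. In particular $d_{B_j}\in\mathcal B(K_j\mid\mathcal D_j)$.

Expand $d_{B_j}$ as in (4). For every $w\in\mathcal B(K_j\mid\mathcal D_j)$,

$$d_{B_j}^T(w-d_{B_j})=\sum_{a<b}(c_{a+1}-c_a)\big(K_j(S_a)-w(S_a)\big)\ge0.$$

So $d_{B_j}$ is the unique point of least norm. All subsequential limits agree, which proves convergence. □

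*Proof of Corollary 1.* Let $A\in\mathcal D$. Every greedy vector has sum at most $F(A)$ on $A$, and the weights of the certificate are positive. Hence $A$ is tight for every greedy vector in the certificate.

The function $\theta'\mapsto F_{\theta'}(A)-\mathbf 1_A^Tf_{\theta'}(\sigma_1)$ is thus nonnegative on the open set $\Theta$ and zero at $\theta$. Its gradient vanishes at $\theta$, which is the first claim.

In direction $v$, the function $K_j$ of Theorem 2 therefore equals $S\mapsto(Gv)(S)$ on $\mathcal D_j$. The two properties of $d$ established in the preceding proof are then the conditions of Lemma 2 on each block. □

*Proof of Lemma 6.* Given $A$, evaluate $F(A)$. If $F(A)=y(A)$, confirm that $A\in\mathcal D$.

Otherwise, choose a greedy vector $b$ of the certificate with $b(A)\le y(A)$. One exists by averaging, and finding it needs no evaluation. Let $\mathcal T$ be the lattice of sets tight for $b$. Then $\mathcal T\supseteq\mathcal D$ and $A\notin\mathcal T$, and one evaluation tests membership in $\mathcal T$. Relabel the elements so that the permutation of $b$ is the identity. Each prefix $V_i=\{1,\dots,i\}$, including $V_0=\emptyset$, lies in $\mathcal T$.

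We have $A\cap V_0\in\mathcal T$ and $A\cap V_n\notin\mathcal T$. Bisection, keeping one endpoint of each kind, finds an $i$ with

$$A\cap V_{i-1}\in\mathcal T,\qquad A':=A\cap V_i\notin\mathcal T.$$

Necessarily $i\in A$. Now $A'\cup V_0\notin\mathcal T$, while $A'\cup V_{i-1}=V_i\in\mathcal T$. A second bisection finds $k<i$ with

$$A'\cup V_{k-1}\notin\mathcal T,\qquad A'\cup V_k\in\mathcal T.$$

Then $k\notin A'$, and since $k<i$ also $k\notin A$.

Suppose that some $R\in\mathcal T$ contained $i$ but not $k$. Then

$$A'\cup V_{k-1}=\big(R\cap(A'\cup V_k)\big)\cup(A\cap V_{i-1})\cup V_{k-1}$$

would lie in $\mathcal T$, a contradiction. So $(i,k)$ is an arc of $\mathcal T$, hence of $\mathcal D$, and it leaves $A$. □

*Proof of Theorem 3.* (a) Form $G$. By Corollary 1 it suffices to project $(Gv)_{B_j}$ onto $\mathcal K(\mathcal D_j)$ for each $j$. By Theorem 1 this takes $O(n\log^2n)$ separation calls in total, and by Lemma 6 each call takes $O(\log n)$ evaluations.

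(b) Call $v$ *generic* if, for all partitions $\pi,\pi'$,

$$\Lambda_\pi Gv=\Lambda_{\pi'}Gv\quad\Longrightarrow\quad\Lambda_\pi G=\Lambda_{\pi'}G.$$

This excludes finitely many proper subspaces that depend only on $G$. So a generic $v$ can be chosen without further evaluations.

For rational $G$ there is an explicit choice of polynomial length. Scale $G$ to an integer matrix with entries of absolute value at most $W\ge1$. Each nonzero entry of $(\Lambda_\pi-\Lambda_{\pi'})G$ then has absolute value in $[n^{-2},2W]$. Take $v=(1,M,\dots,M^{p-1})$ with $M=2Wn^2+1$. If the last nonzero entry of a row multiplies $M^a$, it contributes at least $M^a/n^2$ in absolute value. The earlier entries contribute at most $(M^a-1)/n^2$ in total. Hence $v$ is generic.

Compute $d=y'(\theta;v)$ by (a), and let $\pi$ group the elements by the value of the pair $(y_i,d_i)$. Condition 1 of Lemma 2 gives $d=\Lambda_\pi Gv$. We show that $\Lambda_\pi G$ is a limiting Jacobian.

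For a chain $\mathcal S$ of the form $\emptyset=S_0\subsetneq\dots\subsetneq S_b=V$, define a continuously differentiable map by

$$y^{\mathcal S}_i(\theta')=\frac{F_{\theta'}(S_a)-F_{\theta'}(S_{a-1})}{|S_a\setminus S_{a-1}|}\qquad\text{for }i\in S_a\setminus S_{a-1}.$$

The first paragraph of the proof of Theorem 2 shows that $y$ is continuous. So the sets $\Theta_{\mathcal S}=\{\theta'\mid y(\theta')=y^{\mathcal S}(\theta')\}$ are closed in $\Theta$. By Lemma 1 they cover $\Theta$. There are finitely many of them, so the union of their interiors is dense.

We can therefore choose points $\theta_\nu=\theta+t_\nu v_\nu$, with $t_\nu\downarrow0$ and $v_\nu\to v$, that all lie in the interior of one $\Theta_{\mathcal S}$. By closedness $\theta\in\Theta_{\mathcal S}$, so every $S_a$ is tight at $\theta$. By Corollary 1, the Jacobian of $y^{\mathcal S}$ at $\theta$ is $\Lambda_{\pi'}G$, where $\pi'$ consists of the sets $S_a\setminus S_{a-1}$. The map $y$ is differentiable at each $\theta_\nu$, and its Jacobians there converge to $\Lambda_{\pi'}G$. So $\Lambda_{\pi'}G$ is a limiting Jacobian.

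The quotients $(y(\theta_\nu)-y(\theta))/t_\nu$ converge to $\Lambda_{\pi'}Gv$. By Theorem 2 they also converge to $d=\Lambda_\pi Gv$. Genericity gives $\Lambda_\pi G=\Lambda_{\pi'}G$.

(c) With the same $v$, compute $y'(\theta;-v)$. If it differs from $-d$, then $y$ is not differentiable at $\theta$.

Suppose that it equals $-d$. Put $L_0=\mathcal K\cap(-\mathcal K)$ and $L_1=\operatorname{span}\mathcal K$. Each of these subspaces is defined by turning some of the inequalities $x_k\le x_i$ of $\mathcal K$ into equalities and dropping the rest. The orthogonal projections onto them are therefore block averages, say $\Lambda_0$ and $\Lambda_1$.

Both $d$ and $-d$ lie in $\mathcal K$, so $d\in L_0$. Both $Gv-d$ and its negative lie in the polar cone, so $Gv-d$ is orthogonal to $L_1$. Hence $\Lambda_0Gv=\Lambda_1Gv=d$, and genericity gives $\Lambda_0G=\Lambda_1G=\Lambda_\pi G$.

For any $w$, the vectors $Gw$ and $\Lambda_1Gw$ have the same projection onto $\mathcal K\subseteq L_1$. The second equals $\Lambda_0Gw$, which already lies in $\mathcal K$. So $y'(\theta;w)=\Lambda_\pi Gw$ for all $w$. Theorem 2 gives this limit along every sequence $\theta+t_\nu w_\nu$ with $t_\nu\downarrow0$ and $w_\nu\to w$. By compactness of the unit sphere, $y$ is differentiable at $\theta$ with Jacobian $\Lambda_\pi G$. □

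*Proof of Theorem 4.* Let $m=\lfloor n/2\rfloor$, $L=\{1,\dots,m\}$ and $R=\{m+1,\dots,2m\}$. For $\Gamma\subseteq R\times L$, let $F(A)$ count the pairs $(i,k)\in\Gamma$ with $i\in A$ and $k\notin A$. This directed cut function is submodular. The identity permutation has greedy vector $0$, so it certifies $y=0$ for every $\Gamma$. Gradient evaluations do not depend on $\Gamma$ either.

Suppose that $\Gamma$ is a perfect matching. Take $v_k=2k$ for $k\in L$ and $v_i=0$ elsewhere. By Corollary 1, the derivative has $d_i=d_k=k$ for each $(i,k)\in\Gamma$, so it determines $\Gamma$. There are $m!$ matchings, and an evaluation has at most $m+1$ outcomes. A deterministic algorithm with $N$ evaluations is thus correct on at most $(m+1)^N$ matchings. Averaging over the random bits, success probability $1/2$ requires $(m+1)^N\ge m!/2$, so $N=\Omega(n)$.

For general $\Gamma$, the smallest tight set containing $i\in R$ consists of $i$ and its neighbors. So $\mathcal D$ determines $\Gamma$. The same count gives $(m^2+1)^N\ge2^{m^2-1}$, and $N=\Omega(n^2/\log n)$. □

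*Proof of Theorem 5.* Let $U$ be the ground set of $\varphi$. Evaluate $\varphi$ on $\emptyset$, on $U$, on the singletons and on their complements. By submodularity these values bound all marginal gains. Choose $M$ larger than twice this bound in absolute value, and larger than $2|\varphi(U)|$. On $U\cup\{a,b\}$ define

$$F(S)=\varphi(S\cap U)+[\![a\notin S]\!]\big(M|S\cap U|-\varphi(\emptyset)\big)+[\![b\in S]\!]\big(M|U\setminus S|-\varphi(U)\big).$$

The added terms are directed cut functions, modular functions and a constant, so $F$ is submodular. It vanishes on the empty set and on the full set. For $A\subseteq U$ we have $F(A\cup\{a\})=\varphi(A)$, and the choice of $M$ makes $F$ positive on all remaining sets. One evaluation of $F$ costs one evaluation of $\varphi$.

If $\varphi\ge0$, then $y(F)=0$. Take $v=-\mathbf 1_{\{a\}}$ and apply Theorem 2.

- If $\min\varphi>0$, the tight lattice is trivial and the derivative is $-\mathbf 1/(n+2)$.
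- If $\min\varphi=0$ is attained at $A$, the derivative satisfies $d(A\cup\{a\})\le-1$. It therefore differs from $-\mathbf 1/(n+2)$.

Now let $\varphi$ be arbitrary. Run the given algorithm on $F$ and $v$, with claimed min-norm point $0$, for at most $T(n+2)$ evaluations. Let $\mathcal C$ be the convex set of submodular functions on $U$ that agree with all values of $\varphi$ seen so far. If no member of $\mathcal C$ is strictly positive, then $\min\varphi\le0$.

If some $\varphi_1\in\mathcal C$ is strictly positive, then so is $\varphi$. Otherwise the segment from $\varphi_1$ to $\varphi$ would contain a function $\varphi_0\in\mathcal C$ with minimum exactly zero. Both $\varphi_0$ and $\varphi_1$ give valid inputs with the same $M$, and the algorithm receives the same answers on them. It would return the same vector for two different derivatives, a contradiction. The observed values therefore determine whether $\min\varphi>0$. □
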